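# Pooling Exponentially Many Short Tasks from Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems often see a few observations from each of many tasks and pool them to estimate what the tasks share. Fitting task-specific parameters leaves a bias that does not shrink with the number of tasks. When covariates react to earlier outcomes, as in bandit logs, the shared parameters may not even be identified. We determine the size of this obstruction.

Consider $T$ tasks with $N$ observations each and convex analytic losses. The collection policies must keep exploring, but may be unknown, nonstationary and coupled across tasks. We give an estimator, `Whiten & Branch`, with mean squared error $O(1/(NT))+e^{-\Omega(N)}$. We prove a lower bound of the same form for generalized linear models with at least two task-specific coefficients. Hence order $\log T$ observations per task are necessary and sufficient for the pooled rate, whereas fixed-order bias corrections need polynomially many. For linear models we find the exact threshold, $N\sim\log T/\log\frac1{1-\rho}$, where $\rho$ measures exploration in the task-specific coordinates.

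## 1 Introduction

A recommender system or a mobile health study interacts briefly with a large number of users. Each user is a task with its own parameters, and what the user is shown depends on earlier responses. A basic model for such data is

$$
y_{t,i}=\mu\big(\langle\beta,u_{t,i}\rangle+\langle w_t,z_{t,i}\rangle\big)+\xi_{t,i},\qquad t\le T,\quad i\le N. \tag{1}
$$

Here $\mu$ is a known link, $\beta\in\mathbb R^d$ is shared, and $w_t\in\mathbb R^k$ belongs to task $t$. With $NT$ observations, the natural target for the squared error in $\beta$ is $1/(NT)$.

However, the errors made in fitting the $w_t$ bias the estimate of $\beta$, and more tasks do not remove this bias. This is the incidental parameter problem of Neyman and Scott (1948). Feedback from outcomes to later covariates makes it appear even in linear models (Nickell, 1981). Chamberlain (2022) showed that with feedback and several task-specific coefficients, different values of $\beta$ can produce the same data distribution. These results leave a quantitative question open: *how long must the tasks be for pooling to work under unrestricted feedback?*

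**Contributions:**

- We construct an estimator with variance $O(1/N)$ and bias $e^{-\Omega(N)}$ for any analytic function of a task's parameter. It needs no mixing condition and no model of the policy. Its errors average across tasks even when one policy couples them all.
- We show that an exponentially small error remains for every estimator and every $T$. This covers linear, logistic and probit regression.
- For the linear model, we match the base of the exponential, which locates the critical task length up to a factor $1+o(1)$.

**Theorem 1 (main result, informal).** *In model (1), let $k\ge2$ and let the policies keep exploring. For all large $N$ and all $T$, the minimax squared error for $\beta$ satisfies*

$$
\frac{c}{NT}+e^{-CN}\ \le\ \mathcal R(N,T)\ \le\ \frac{C}{NT}+e^{-cN}.
$$

Thus the number of tasks that can usefully be pooled is exponential in their length.

### 1.1 Related Work

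**Bias correction:** Analytic and jackknife corrections remove finitely many terms of an expansion in $1/N$ (Hahn and Newey, 2004; Dhaene and Jochmans, 2015; Chudik et al., 2018). Higher-order orthogonalization has a similar effect (Bonhomme et al., 2024). These guarantees allow $T$ polynomial in $N$, and use stationarity or a specified likelihood. Dhaene and Weidner (2023) and Beyhum et al. (2026) pursue exponentially small bias when the likelihood of the whole outcome vector is known. Unknown feedback removes that knowledge. We know of no earlier guarantee of exponentially small bias for general nonlinear models with unrestricted feedback.

**Identification under feedback:** A single additive task effect can be differenced away (Arellano and Bond, 1991). Beyond that case, identification can fail in linear models (Chamberlain, 2022) and in binary choice models (Bonhomme et al., 2023). The latter work offsets a change in the parameter by perturbing the feedback process. Our lower bound uses the same device and determines how fast the perturbation must grow with $N$.

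**Adaptive data and multi-task learning:** Our predictable weights are the decorrelating weights of Deshpande et al. (2018), which also underlie reverse experience replay (Kowshik et al., 2021). In linear models they already give geometrically decaying bias, with a trade-off against variance. The multi-task bandit confidence sets of Hu et al. (2021) allow arbitrary feedback, but pay an error for each task that does not average out. For linear representations with mixing data, Zhang et al. (2023) make errors average by computing the factors of a product on separate batches and whitening each batch by its own design. We use time-ordered forms of both operations.

**Unbiased simulation:** Random truncation of a series (McLeish, 2011; Rhee and Glynn, 2015), Taylor expansion with independent replicas (Blanchet et al., 2015), and branching representations of nonlinear equations (McKean, 1975) are established tools. We combine them in a setting where independent replicas are unavailable.

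## 2 Problem Formulation

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, including those of multilinear maps, and $\|\cdot\|_F$ for the Frobenius norm. For random $X$, let $\|X\|_4=(\mathbb E\|X\|^4)^{1/4}$. Constants $c,C$ may change between occurrences.

**Observation Model.** The learner sees $NT$ random loss functions, $N$ from each task. They are interleaved in any fixed order and adapted to one filtration. The *past* of a loss is the $\sigma$-algebra just before it, which includes the histories of all tasks.

Task $t$ has a fixed parameter $\theta_t$ in a compact convex set $\Theta\subset\mathbb R^p$ of diameter at most $R$. For some $0<r\le R$, let $\mathcal N=\{\zeta\in\mathbb C^p:\operatorname{dist}(\zeta,\Theta)<r\}$.

**Assumption 1.** Every loss $\ell$ of task $t$ satisfies the following almost surely, with known constants.

1. *Centered gradient:* $\mathbb E[\nabla\ell(\theta_t)\mid\text{past}]=0$ and $\mathbb E[e^{\|\nabla\ell(\theta_t)\|/\sigma}\mid\text{past}]\le2$.
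2. *Exploration:* $\nabla^2\ell\succeq0$ on $\Theta$, and $\mathbb E[\nabla^2\ell(\theta_t)\mid\text{past}]\succeq\alpha I$ with $\alpha>0$.
3. *Analyticity:* $\ell$ extends holomorphically to $\mathcal N$, is real at real points, and has $\|\nabla^2\ell\|\le L$ on $\mathcal N$.

Put $\kappa=L/\alpha\ge1$. Call $F:\mathcal N\to\mathbb C^q$ *admissible* if it is holomorphic, is real at real points, and has $\|F'\|\le1$. Our target is $T^{-1}\sum_tF(\theta_t)$.

Coordinate projections give shared parameters and population means. A rescaling of $F(\theta)=\theta\theta^\top$ gives the matrix whose range is the subspace spanned by the tasks.

**Generalized Linear Models.** Fix $d\ge1$, $k\ge2$, and $0<\alpha_0\le\rho<1/k$ with $\alpha_0<1/d$. Let $\mu$ be real-analytic with $\mu'>0$ near $[-2,2]$, and write $x=(u,z)$.

**Definition 1 (Minimax risk).** Consider all instances of (1) with $\|\beta\|,\|w_t\|,\|u\|,\|z\|\le1$ in which every observation satisfies

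$$
\mathbb E[\xi\mid\text{past},x]=0,\qquad \mathbb E[e^{|\xi|/3}\mid\text{past},x]\le2,
$$

$$
\mathbb E[xx^\top\mid\text{past}]\succeq\alpha_0I,\qquad \mathbb E[zz^\top\mid\text{past}]\succeq\rho I.
$$

Let $\mathcal R(N,T)=\inf_{\hat\beta}\sup\mathbb E\|\hat\beta-\beta\|^2$, with the supremum over these instances.

An instance includes the policies, so a task's policy may depend on its parameter. Every instance satisfies Assumption 1 with $\theta_t=(\beta,w_t)$, with $\Theta$ the product of the two unit balls, and with

$$
\ell(\theta)=\int_0^{\langle\theta,x\rangle}\mu(s)\,ds-y\langle\theta,x\rangle.
$$

Indeed, $\nabla\ell(\theta_t)=-\xi x$ and $\nabla^2\ell(\theta)=\mu'(\langle\theta,x\rangle)xx^\top$.

## 3 Estimation with Exponentially Small Bias

We first locate the sources of bias (§3.1), then remove them (§3.2), and finally state the guarantees (§3.3).

### 3.1 Why Averaging Local Fits Fails

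Let $f$ be the average loss of one task, with gradient $g$ and Hessian $H$ at $\theta_t$. A formal expansion gives the error of its minimizer as

$$
-H^{-1}g-\tfrac12H^{-1}\nabla^3f\,[H^{-1}g,H^{-1}g]+\cdots.
$$

Although $\mathbb Eg=0$, neither term is generally centered.

1. *Feedback.* The matrix $H$ involves covariates chosen after the noise in $g$ was seen.
2. *Curvature.* The higher-order terms multiply the same noise by itself.

Under feedback, disjoint batches are dependent. But an error computed from later data can still be centered conditionally on earlier data. We will therefore correct each batch using only batches that follow it.

### 3.2 A Time-Ordered Algorithm: `Whiten & Branch`

Fix a task, let $\theta^\circ$ be a pilot estimate, and put $\Delta=\theta_t-\theta^\circ$. For a holomorphic map $\Psi$, write $\Psi_j=D^j\Psi(\theta^\circ)/j!$.

**Whitening.** A *round* consists of $S$ consecutive minibatches of $b$ losses, with average losses $f_1,\dots,f_S$. Define

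$$
A_0=I,\qquad A_s=A_{s-1}\big(I-\nabla^2f_s(\theta^\circ)/L\big),
$$

$$
G(\vartheta)=\vartheta-\theta^\circ-\frac1L\sum_{s=1}^SA_{s-1}\nabla f_s(\vartheta). \tag{2}
$$

Each weight is known before the gradient it multiplies, and the Hessians telescope. Hence

$$
\mathbb E[G(\theta_t)\mid\text{history before the round}]=\Delta,\qquad G_1=A_S.
$$

**Branching.** We know the map $G$, but not the value $G(\theta_t)=\sum_{j\ge0}G_j[\Delta,\dots,\Delta]$. We sample one term of this series and estimate each copy of $\Delta$ recursively from later rounds.

Let $J$ be independent of the data, with $\mathbb P(J=j)=4^{-j}$ for $j\ge1$ and $\mathbb P(J=0)=2/3$. A node with map $\Psi$, whose $J$ children have values $U_1,\dots,U_J$, has value

$$
U=\Psi_0+\mathbf 1\{J\ge1\}\,4^J\,\Psi_J[U_1,\dots,U_J]. \tag{3}
$$

This branching process is subcritical, so it runs out of data with exponentially small probability.

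**Algorithm 1: `Whiten & Branch` (one task).**

*Input:* a map $F$, a window length $n\le N/2$, and a minibatch size $b$. Set

$$
S=\lceil90\kappa\rceil,\qquad m=\lfloor n/(4Sb)\rfloor,\qquad \delta=\sigma/\sqrt{\alpha Lb}.
$$

1. Let $\theta^\circ$ minimize the sum of the first $n$ losses over $\Theta$.
2. Form $4m$ consecutive rounds from the last $n$ losses.
3. Create $m$ roots. Visit nodes in depth-first order, assigning each the next unused round.
   - At a root, set $\Psi=F-F(\theta^\circ)$ and discard the round.
   - At any other node, let $\Psi$ be the map (2) of its round.
   - In both cases, draw a fresh $J$ and attach $J$ children.
4. If every node receives a round, evaluate (3) from the leaves upward and let $\bar Z$ be the mean root value.
5. Return $\hat F=F(\theta^\circ)+\bar Z$ if the forest is complete and $\|\bar Z\|\le\delta e^{m/4}$. Otherwise return $F(\theta^\circ)$.

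### 3.3 Algorithm Guarantees

Throughout this subsection, Assumption 1 holds, $m\ge1$, and

$$
b\ge b_0:=\Big\lceil32\kappa^2\log(2p)+C_0\,\frac{\kappa\sigma^2}{\alpha^2r^2}\Big\rceil,
$$

where $C_0$ is a sufficiently large absolute constant. In particular, $\delta\le r/(\sqrt{C_0}\,\kappa)$. Deferred proofs are in Appendix A.

The pilot only has to reach a neighborhood of constant size.

**Lemma 1 (Pilot bound).** *For $0<h\le\min\{r/(16\kappa),16\sigma/\alpha\}$,*

$$
\mathbb P(\|\Delta\|>h)\le p\,e^{-n/(32\kappa^2)}+2e^{-n\alpha^2h^2/(256\sigma^2)}.
$$

*In particular, $\mathbb P(\|\Delta\|>\delta)\le3e^{-m}$.*

Within that neighborhood, whitening makes the linear coefficient of $G$ small.

**Lemma 2 (Single-round bounds).** *On $\{\|\Delta\|\le\delta\}$, conditionally on the history before a round,*

$$
\|G_0\|_4\le22\delta,\qquad \|G_1\|_4\le\tfrac1{16},\qquad \|G_j\|_4\le33\kappa r\,(e/r)^j\quad(j\ge2).
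$$

The main step compares the output with an exactly centered quantity.

**Proposition 1 (Martingale approximation).** *Let $F$ be admissible. It may be random, provided it is determined before the last $n$ losses of task $t$. There is a random vector $\tilde F$ such that, for an absolute constant $C$:*

1. *$\tilde F-F(\theta_t)$ is a sum of square-integrable martingale differences for the joint filtration. They occur only at the observations and random draws of task $t$.*
2. *$\mathbb E\|\tilde F-F(\theta_t)\|^2\le C\,\dfrac{\delta^2}{m}\Big(\mathbb E\|F'(\theta^\circ)\|^2+\dfrac{\delta^2}{r^2}\Big)$.*
3. *$\mathbb E\|\hat F-\tilde F\|^2\le CR^2e^{-m/60}$.*

**Theorem 2 (Pooled guarantee).** *Let $F$ be a fixed admissible map and let $N\ge N_0:=8Sb_0$. Run Algorithm 1 on each task with $n=\lfloor N/2\rfloor$ and $b=b_0$. For every $T$,*

$$
\mathbb E\Big\|\frac1T\sum_{t=1}^T\big(\hat F_t-F(\theta_t)\big)\Big\|^2\le\frac{C\sigma^2}{\alpha^2NT}+CR^2e^{-N/(120N_0)},
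$$

*where $C$ is absolute. The last term also bounds the squared bias of each $\hat F_t$.*

*Proof.* We have $m=\lfloor N/N_0\rfloor\ge N/(2N_0)$, so $\delta^2/m\le C\sigma^2/(\alpha^2N)$. By part 1 of Proposition 1, the errors $\tilde F_t-F(\theta_t)$ are centered and mutually orthogonal. Part 2 then bounds their average. Part 3 and Jensen's inequality bound the remainder and the bias. ∎

**Remark 1 (Computation).** In model (1), for $j\ge1$,

$$
D^j\nabla\ell(\theta^\circ)[h_1,\dots,h_j]=\mu^{(j)}(\langle\theta^\circ,x\rangle)\,x\prod_{l\le j}\langle x,h_l\rangle.
$$

A complete forest uses only $j\le4m$. Given these derivatives of $\mu$, each task performs one convex minimization and polynomially many arithmetic operations, and reports one vector.

**Remark 2 (Lagged outcomes).** For independent tasks, consecutive observations can be merged into one loss. Exploration is then needed only over windows of fixed length. This accommodates dynamic logit and probit models.

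When the Hessians stabilize, removing the bias has no first-order cost in variance. Let $\bar g_t$ be the average of all $N$ gradients of task $t$ at $\theta_t$.

**Corollary 1 (Oracle expansion).** *Fix $p$ and the constants in Assumption 1. Suppose there are deterministic $H_t\succeq\alpha I$ such that the average Hessian at $\theta_t$ over $n$ consecutive losses tends to $H_t$ in probability as $n\to\infty$, uniformly over tasks and windows. If $N/\log(2T)\to\infty$, there are estimators $\hat\theta_t$ with*

$$
\mathbb E\Big\|\frac1T\sum_{t=1}^T\big(\hat\theta_t-\theta_t+H_t^{-1}\bar g_t\big)\Big\|^2=o\Big(\frac1{NT}\Big).
$$

## 4 The Limits of Pooling

We now return to Definition 1. Constants here and in Appendices B and C may depend on $d,k,\alpha_0,\rho,\mu$.

**Theorem 3 (Lower bound).** *For all sufficiently large $N$ and every $T$,*

$$
\mathcal R(N,T)\ge\frac c{NT}+c\,N^{-14}(1-\rho)^N.
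$$

*For the logistic and probit links, this holds with Bernoulli outcomes.*

The proof constructs two populations with different $\beta$ and identical data distributions. The posterior means of $w_t$ differ between them, and each new covariate must be nearly orthogonal to that difference. Exploration forces the difference to rotate. A centered rotation lengthens it by a factor $(1-\rho)^{-1/2}$, so a discrepancy of order $(1-\rho)^{N/2}$ can stay hidden for $N$ steps.

For the identity link, this rate is exact.

**Theorem 4 (Linear model).** *Let $\mu(s)=s$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$ and every $T$,*

$$
\mathcal R(N,T)\le\frac{C_\varepsilon}{NT}+C_\varepsilon(1-\rho)^{(1-\varepsilon)N}.
$$

**Corollary 2 (Critical task length).** *Let $T\to\infty$, fix $\eta\in(0,1)$, and put $N_\star=\log T/\log\frac1{1-\rho}$.*

1. *For every link, $N\le(1-\eta)N_\star$ implies $NT\,\mathcal R(N,T)\ge T^{\eta-o(1)}$.*
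2. *For every link, there is $C$ such that $N\ge CN_\star$ implies $\mathcal R(N,T)\asymp1/(NT)$.*
3. *For the identity link, $C=1+\eta$ suffices.*

*Proof.* Part 1 follows from Theorem 3. For bounded $N$, use its construction at a larger fixed length and truncate the trajectories. Part 2 follows from Theorems 2 and 3, with $F(\beta,w)=\beta$. For part 3, choose $\varepsilon$ with $(1-2\varepsilon)(1+\eta)\ge1$. Then

$$
(1-\rho)^{(1-\varepsilon)N}\le T^{-1}(1-\rho)^{\varepsilon N}=O\big(1/(NT)\big).\qquad∎
$$

With strictly exogenous covariates, the $w_t$ can be projected out of a linear model exactly once $N>k$. Feedback is therefore what forces the task length to grow with $T$.

## 5 Discussion and Future Work

Under continued exploration, the incidental parameter problem costs an error exponentially small in the task length, and that cost cannot be removed in general. Three limitations remain. For nonlinear links we determine the order of the critical length but not its constant. The burn-in $N_0$ is not optimized, and the algorithm uses the constants in Assumption 1. Finally, the branching argument requires analyticity, so it does not cover losses such as the quantile loss.

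## Appendix A: Analysis of `Whiten & Branch`

### A.1 Preliminaries

**Lemma 3 (Martingale inequalities).** *Let $d_1,\dots,d_n$ be martingale differences.*

*(a) (Tropp, 2012, Theorem 7.1.) If they are symmetric $p\times p$ matrices with $\|d_i\|\le L$, then $\mathbb P(\lambda_{\max}(\sum_id_i)\ge ns)\le p\,e^{-ns^2/(8L^2)}$.*

*(b) If they are vectors with $\mathbb E[e^{\|d_i\|/\sigma}\mid\text{past}]\le2$, then $\mathbb P(\|\sum_id_i\|\ge ns)\le2e^{-ns^2/(4\sigma^2)}$ for $0<s\le2\sigma$.*

*(c) For vectors, $\|\sum_id_i\|_4^2\le4\sum_i\|d_i\|_4^2$.*

*Proof.* For (b), Pinelis (1994, Theorem 3.1) gives the tail bound $2e^{-\lambda ns+nv}$ whenever

$$
\mathbb E\big[e^{\lambda\|d_i\|}-1-\lambda\|d_i\|\mid\text{past}\big]\le v\quad\text{for all }i.
$$

For $\lambda\sigma\le1$, comparing power series shows that $v=\lambda^2\sigma^2$ is valid. Take $\lambda=s/(2\sigma^2)$.

For (c), suppose $\mathbb E[d\mid a]=0$. Expanding and using $4\|a\|\|d\|^3\le2\|a\|^2\|d\|^2+2\|d\|^4$ gives

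$$
\mathbb E\|a+d\|^4\le\mathbb E\big[\|a\|^4+8\|a\|^2\|d\|^2+3\|d\|^4\big]\le\big(\|a\|_4^2+4\|d\|_4^2\big)^2.
$$

Induction completes the proof. ∎

**Lemma 4 (Cauchy estimates).** *Let $\Psi$ be holomorphic with $\|\Psi'\|\le\Lambda$ on $\mathcal N$. At every $\theta\in\Theta$ and for every $j\ge1$,*

$$
\|D^j\Psi(\theta)\|\le\Lambda r(j/r)^j\le j!\,\Lambda r(e/r)^j.
$$

*In particular, every $\nabla^2\ell$ is $(4L/r)$-Lipschitz on $\Theta$.*

*Proof.* For unit vectors $h_1,\dots,h_j$, the map $\Psi(\theta+\sum_l\zeta_lh_l)-\Psi(\theta)$ is bounded by $\Lambda r$ on the polydisc $|\zeta_l|<r/j$. Apply Cauchy's formula to $\partial_{\zeta_1}\cdots\partial_{\zeta_j}$, and use $j^j\le e^jj!$. For the last claim, take $\Psi=\nabla\ell$ and $j=2$. ∎

### A.2 Bounding the Pilot Error

*Proof of Lemma 1.* Let $f$ be the average of the first $n$ losses. Each Hessian at $\theta_t$, and its conditional mean, lies between $0$ and $LI$. By Lemma 3(a) and (b), outside an event of the stated probability,

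$$
\nabla^2f(\theta_t)\succeq\alpha I/2,\qquad \|\nabla f(\theta_t)\|<\alpha h/8.
$$

Lemma 4 then gives $\nabla^2f\succeq\alpha I/4$ at points of $\Theta$ within distance $h$ of $\theta_t$. For $\theta\in\Theta$ at distance exactly $h$,

$$
f(\theta)-f(\theta_t)\ge-h\|\nabla f(\theta_t)\|+\alpha h^2/8>0.
$$

By convexity, every minimizer is within distance $h$.

The choice $h=\delta$ is allowed. Since $n\ge360\kappa bm$ and $b\ge32\kappa^2\log(2p)$, the two probability terms are at most $e^{-m}$ and $2e^{-m}$. ∎

### A.3 Bounding One Round

*Proof of Lemma 2.* By Lemma 3(a) and Lemma 4, $\nabla^2f_s(\theta^\circ)\succeq\alpha I/4$ with probability at least $1/2$, conditionally on the history before minibatch $s$. This matrix always lies between $0$ and $LI$. Therefore $\mathbb E\|A_s\|^4\le(1-1/(8\kappa))^s$, which yields

$$
\|A_s\|_4\le e^{-s/(32\kappa)},\qquad \sum_{s\ge0}\|A_s\|_4\le33\kappa,\qquad \sum_{s\ge0}\|A_s\|_4^2\le17\kappa.
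$$

The bound on $G_1=A_S$ follows from $S\ge90\kappa$. For $j\ge2$, apply Lemma 4 to each $\nabla f_s/L$ in (2) and sum.

Each gradient at $\theta_t$ has conditional fourth moment at most $24\sigma^4$. Lemma 3(c) gives

$$
\|G(\theta_t)-\Delta\|_4^2\le\frac{20\sigma^2}{L^2b}\sum_{s\ge0}\|A_s\|_4^2\le340\,\delta^2.
$$

Finally, $G_0=G(\theta_t)-\sum_{j\ge1}G_j[\Delta,\dots,\Delta]$. For large $C_0$, this implies

$$
\|G_0\|_4\le20\delta+\delta/16+33\kappa r\sum_{j\ge2}(e\delta/r)^j\le22\delta.\qquad∎
$$

### A.4 From Rounds to the Forest

*Proof of Proposition 1.* Attach an independent draw $J$ to each round of each task. Reveal it in a separate step immediately after that round's last loss. The draws are independent of the data, so Assumption 1 holds for the enlarged filtration.

On $\{\|\Delta\|>\delta\}$, set $\tilde F=F(\theta_t)$. This event is determined before the forest begins. Steps 1 and 2 take place on its complement.

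**Step 1: the martingale.** Give each node a provisional value at every moment, as follows.

- An unvisited root has value $F(\theta_t)-F(\theta^\circ)$. Any other unvisited node has value $\Delta$.
- While its round is being observed, a root keeps its value. Any other node has value
$$
\Delta-\frac1{Lb}\sum_iA_{s(i)-1}\nabla\ell_i(\theta_t),
$$
where $i$ runs over the losses seen so far in the round and $s(i)$ is the minibatch containing $i$.
- Once its draw $J$ is revealed, a node has value (3), computed from the provisional values of its children.

Let $M$ be $F(\theta^\circ)$ plus the mean provisional root value. Initially $M=F(\theta_t)$. Define $\tilde F$ as the final value of $M$, and write $\tilde F=F(\theta^\circ)+\tilde Z$. If the forest is complete, then $\tilde Z=\bar Z$.

Every change in the value of the active node is conditionally centered. For an observation, this is Assumption 1. Just before the draw, the value is $\Psi(\theta_t)$. Just after it, all children have value $\Delta$, and

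$$
\mathbb E_J\Big[\Psi_0+\mathbf 1\{J\ge1\}4^J\Psi_J[\Delta,\dots,\Delta]\Big]=\sum_{j\ge0}\Psi_j[\Delta,\dots,\Delta]=\Psi(\theta_t).
$$

By multilinearity, $M$ is an affine function of the active node's value. Its coefficients involve only the maps and draws of ancestors, the values of finished subtrees, and the values of unvisited nodes. All of these are determined before the active round. Hence the increments of $M$ are conditionally centered, and $M$ does not move at the steps of other tasks.

For integrability, note that $\|\Psi_j\|\le Sr(e/r)^j$ for $j\ge1$. At most $4m$ nodes are visited, and every other child has value $\Delta$, with $4e\|\Delta\|/r\le1$. So all values and affine coefficients are bounded by a fixed polynomial in the norms $\|\nabla\ell_i(\theta_t)\|$, which have all moments. This proves part 1.

**Step 2: moments.** Put $V=44\delta$. We claim that the final value of every non-root node satisfies $\|U\|_4\le V$, conditionally on the history before its round. We use backward induction on the round index. A node that receives no round has value $\Delta$ and satisfies the claim.

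Children use later rounds, and each child's subtree is finished before the next begins. By the induction hypothesis and the tower property,

$$
\mathbb E\Big[\prod_{l\le J}\|U_l\|^4\ \Big|\ \text{history through the parent's draw}\Big]\le V^{4J}.
$$

Minkowski's inequality over the values of $J$, together with Lemma 2, gives

$$
\|U\|_4\le\|G_0\|_4+\sum_{j\ge1}4^j\|G_j\|_4V^j\le\frac V2+\frac V4+33\kappa r\sum_{j\ge2}(4eV/r)^j\le V
$$

for large $C_0$. This proves the claim.

The same calculation at a visited root, with Lemma 4 applied to $F$, bounds its conditional $L^4$ norm by $4\|F'(\theta^\circ)\|V+CV^2/r$. By Step 1 and optional stopping, the root values minus $F(\theta_t)-F(\theta^\circ)$ are martingale differences. Unvisited roots contribute zero differences. Averaging proves part 2.

We also obtain $\|\tilde Z\|_4\le C\delta$, since an unvisited root has norm at most $\delta$.

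**Step 3: truncation.** If the forest is incomplete, then $m+\sum_{q\le4m}J_q>4m$. Since $\mathbb E2^J=5/3$, this has probability at most

$$
\big((5/3)^4/8\big)^m\le e^{-m/30}.
$$

Put $K=\delta e^{m/4}$. On $\{\|\Delta\|\le\delta\}$, we have $\hat F=\tilde F$ unless the forest is incomplete or $\|\tilde Z\|>K$. In those cases their distance is $\|\tilde Z\|$. On $\{\|\Delta\|>\delta\}$, their distance is at most $R+K$. Cauchy–Schwarz, Markov's inequality and Lemma 1 give

$$
\mathbb E\|\hat F-\tilde F\|^2\le C\delta^2e^{-m/60}+C\delta^4/K^2+3(R+K)^2e^{-m}.
$$

Since $\delta\le R$, part 3 follows. ∎

### A.5 The Oracle Expansion

*Proof of Corollary 1.* Fix $\varepsilon\le1/4$ and $b\ge b_0$, and let $n=\lfloor\varepsilon N\rfloor$. Take the average Hessian of the first $n$ losses at $\theta^\circ$, raise its eigenvalues to at least $\alpha$, and call its inverse $P$. Let $f$ be the average of the middle $N-2n$ losses, and define

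$$
F(\vartheta)=\vartheta-P\nabla f(\vartheta).
$$

Run Algorithm 1 on the admissible map $F/(1+\kappa)$ and rescale, obtaining $\hat\theta_t=\hat F$.

By Lemma 1, $\theta^\circ-\theta_t\to0$ in probability, uniformly in $t$. Thus $P-H_t^{-1}$ and $F'(\theta^\circ)$ tend to zero in probability. They are bounded, so they also tend to zero in $L^2$. Now decompose

$$
\hat\theta_t-\theta_t+H_t^{-1}\bar g_t=(\hat F-\tilde F)+\big(\tilde F-F(\theta_t)\big)+\big(H_t^{-1}\bar g_t-P\nabla f(\theta_t)\big).
$$

The first term has second moment $e^{-\Omega_{\varepsilon,b}(N)}=o(1/(NT))$. The second has second moment at most $C(o(1)+1/b)/(\varepsilon N)$, by Proposition 1.

The third is a martingale sum of gradients. Its coefficients are $H_t^{-1}/N$ on the outer windows and $H_t^{-1}/N-P/(N-2n)$ on the middle window. Its second moment is therefore at most $C(\varepsilon+o(1))/N$.

The last two terms are each orthogonal across tasks. So $NT$ times the quantity in the corollary has limit superior at most $C(\varepsilon+1/(\varepsilon b))$. Take $b=\lceil\varepsilon^{-2}\rceil$ and let $\varepsilon\to0$ sufficiently slowly. ∎

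## Appendix B: Proof of the Lower Bound

Fix $y_-<\mu(0)<y_+$ with $y_+-y_-\le2$, using $0$ and $1$ for the logistic and probit links. All outcomes below take these two values. Their means determine their laws, and the noise condition holds because $e^{2/3}<2$.

For the first term of Theorem 3, set $w_t=0$ and draw $u,z$ independently from the signed coordinate vectors. Compare $\beta=0$ with $\beta=c(NT)^{-1/2}e_1$. The total Kullback–Leibler divergence is $O(c^2)$, so Le Cam's two-point bound applies. The rest of this appendix proves the second term.

### B.1 Two Populations

Let $N$ be large and set

$$
\rho'=\frac{\rho}{1-1/N}\le\frac1k,\qquad \gamma=(1-\rho')^{-1/2},\qquad \varepsilon=N^{-2},\qquad \nu=\gamma^{-N}N^{-5}.
$$

The two shared parameters are $\beta^-=0$ and $\beta^+=\varepsilon\nu e_1$. In both populations tasks are independent, and $w=\varepsilon\omega$ with $\omega$ uniform on $\{\pm e_1,\dots,\pm e_k\}$.

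We define the policies one step at a time so that the observed history of a task has the same law in both populations. Suppose this has been done for $i$ steps, and fix a history. Let $\pi^\pm$ be the two posteriors of $\omega$, and define

$$
v=\sum_\omega\big(\pi^+(\omega)-\pi^-(\omega)\big)\omega,\qquad a_i=\|v\|,\qquad s_i=\|\pi^+-\pi^-\|_1.
$$

Then $a_i\le s_i$ and $a_0=s_0=0$.

Our induction hypothesis is that both posteriors are within $1/(8k)$ of uniform in $\ell_1$. Let $\bar\omega$ and $\Sigma$ be the mean and covariance of $\pi^+$. The hypothesis gives $\Sigma\succeq I/(2k)$, so $\phi(\omega)=\Sigma^{-1}(\omega-\bar\omega)$ satisfies

$$
\|\phi\|\le4k,\qquad \mathbb E_{\pi^+}\phi=0,\qquad \mathbb E_{\pi^+}[\omega\phi^\top]=I. \tag{4}
$$

Choose an orthonormal basis $n_1,\dots,n_k$ with $v=a_in_1$. Define a law $Q$ for $x=(u,z)$ as follows. Draw $u$ uniformly from the signed coordinate vectors. Independently, draw $(\epsilon,j)$ uniformly from $\{\pm1\}\times\{2,\dots,k\}$ and set

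$$
z=\sqrt{\rho'}\,n_1+\epsilon\sqrt{1-\rho'}\,n_j.
$$

Then

$$
\mathbb E_Quu^\top=I/d,\qquad \mathbb E_Quz^\top=0,\qquad \rho'I\preceq\mathbb E_Qzz^\top\preceq(1-\rho')I. \tag{5}
$$

In population $-$, the next covariate has law $Q$. In population $+$, a task of type $\omega$ uses

$$
Q_\omega(x)=Q(x)\big(1+\langle\phi(\omega),D(x)\rangle\big), \tag{6}
$$

where $D$ will satisfy $\mathbb E_QD=0$. Each $Q_\omega$ then has total mass one. We check positivity in §B.3.

By (4), the marginal law of $x$ is $Q$ in both populations. Observing $x$ leaves $\pi^-$ unchanged and multiplies $\pi^+$ by $1+\langle\phi,D(x)\rangle$. It therefore changes $v$ to $v+D(x)$.

### B.2 Matching the Outcomes

The main part of $D$ is

$$
D^0(x)=-a_i\sqrt{\frac{\rho'}{1-\rho'}}\;\epsilon\,n_j.
$$

It satisfies

$$
\mathbb E_QD^0=0,\qquad \|D^0\|\le a_i,\qquad \langle z,v+D^0\rangle=0,\qquad \|v+D^0\|=\gamma a_i. \tag{7}
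$$

We add a correction $D^1$ that makes the outcome laws exactly equal. Define

$$
h_x^\pm(\omega)=\frac{\mu(\langle\beta^\pm,u\rangle+\varepsilon\langle\omega,z\rangle)-\mu(0)}{\varepsilon\mu'(0)}.
$$

Since $\nu\le\varepsilon$, Taylor's theorem gives $h_x^\pm=\langle\omega,z\rangle+O(\varepsilon)$ and $h_x^+-h_x^-=O(\nu)$. All implied constants are independent of $N$, $i$ and the history. By (4),

$$
\tilde z(x):=\mathbb E_{\pi^+}[\phi\,h_x^+]=z+O(\varepsilon).
$$

The two conditional means of the next outcome agree exactly when

$$
\langle\tilde z(x),D(x)\rangle=\mathbb E_{\pi^-}h_x^--\mathbb E_{\pi^+}h_x^+. \tag{8}
$$

The right side is $-\langle z,v\rangle+O(\varepsilon s_i+\nu)$. Writing $D=D^0+D^1$ and using (7), condition (8) becomes

$$
\langle\tilde z(x),D^1(x)\rangle=q(x)
$$

for a specified function $q$ with $|q|\le C(\varepsilon s_i+\nu)$.

Let $\Pi_x$ be the projection orthogonal to $\tilde z(x)$, and put $\psi(x)=q(x)\tilde z(x)/\|\tilde z(x)\|^2$. By (5), $\mathbb E_Q\Pi_x\succeq\rho I/2$ for large $N$. Set

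$$
D^1(x)=\psi(x)-\Pi_x\,(\mathbb E_Q\Pi_x)^{-1}\,\mathbb E_Q\psi.
$$

This has mean zero, solves (8), and satisfies $\|D^1\|\le C(\varepsilon s_i+\nu)$. The next pair $(x,y)$ thus has the same conditional law in both populations.

### B.3 Closing the Induction

Observing $y$ multiplies the two posteriors by likelihood ratios $\lambda^\pm(\omega)$. By (8), these ratios have the same denominator, which is bounded away from zero. Hence

$$
\lambda^\pm=1+O(\varepsilon),\qquad \lambda^+-\lambda^-=O(\varepsilon\nu).
$$

After $x$ is observed, the posterior difference has $\ell_1$ norm at most $s_i+C\|D\|\le C(s_i+\nu)$. Observing $y$ therefore changes it by at most $C(\varepsilon s_i+\nu)$. Together with (7), this gives, for every next observation,

$$
a_{i+1}\le\gamma a_i+C(\varepsilon s_i+\nu),\qquad s_{i+1}\le s_i+Ca_i+C(\varepsilon s_i+\nu).
$$

Since $\varepsilon=N^{-2}$, the quantity $\Gamma_i=a_i+s_i/N$ satisfies

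$$
\Gamma_{i+1}\le(\gamma+C/N)\Gamma_i+C\nu.
$$

It follows that $\Gamma_i\le CN\gamma^N\nu$ for $i\le N$. Thus $s_i\le CN^{-3}$ and $\|D\|\le CN^{-3}$.

Each mass of $\pi^-$ stays within a factor $(1\pm C\varepsilon)^N=1+O(1/N)$ of uniform, and $\pi^+$ is within $s_i$ of $\pi^-$. For large $N$, the induction hypothesis is preserved.

The factor in (6) is also at least $1-1/N$. So the policies are valid probability laws. By (5), for every type $\omega$ and every history, they satisfy

$$
\mathbb E[zz^\top]\succeq\rho I,\qquad \mathbb E[xx^\top]\succeq\min\{(1-1/N)/d,\rho\}\,I\succeq\alpha_0I.
$$

Every realization of the $T$ types is therefore an instance of Definition 1, and the two mixtures have identical data distributions. Under one of them, any estimator has mean squared error at least

$$
\tfrac14\|\beta^+-\beta^-\|^2=\tfrac14N^{-14}(1-\rho')^N\ge cN^{-14}(1-\rho)^N.
$$

The worst-case risk is at least the mixture risk. Averaging this bound with the first one proves Theorem 3. ∎

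## Appendix C: Case Study: Linear Models

We prove Theorem 4. Constants may also depend on $\varepsilon$. Let $n=\lfloor\varepsilon N\rfloor$ and $E=[\,I_d\ \ 0\,]\in\mathbb R^{d\times(d+k)}$.

### C.1 The Estimator

For each task, maintain a matrix $B_i=[\,B_i^u\ \ B_i^z\,]$, starting from $B_0=0$. For $i\le n$, set

$$
B_i'=B_{i-1}+E/n,\qquad v_i=B_i'x_i/2,\qquad B_i=B_i'-v_ix_i^\top.
$$

For $i>n$, set

$$
v_i=B_{i-1}^zz_i,\qquad B_i=B_{i-1}-v_ix_i^\top.
$$

Each $v_i$ is known before $y_i$, and $\sum_iv_ix_i^\top=E-B_N$. With bars denoting averages over tasks,

$$
\bar s:=\frac1T\sum_{t,i}v_{t,i}y_{t,i}=(I-\bar B_N^u)\beta-\frac1T\sum_tB_{t,N}^zw_t+\frac1T\sum_{t,i}v_{t,i}\xi_{t,i}. \tag{9}
$$

Return $\hat\beta=(I-\bar B_N^u)^{-1}\bar s$ if $\|\bar B_N^u\|\le1/2$, and $0$ otherwise.

### C.2 Bounding the Noise and the Task-Specific Term

For $i\le n$, the bound $\|x_i\|^2\le2$ gives

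$$
\|B_i\|_F^2\le\|B_i'\|_F^2-2\|v_i\|^2,\qquad \mathbb E[\|B_i\|_F^2\mid\text{past}]\le(1-\alpha_0/2)\|B_i'\|_F^2. \tag{10}
$$

Since $\|B_i\|_F\le\|B_i'\|_F$, the second inequality also holds for fourth powers. Minkowski's inequality and a geometric sum yield

$$
\big(\mathbb E\|B_i'\|_F^4\big)^{1/4}\le\frac{8\sqrt d}{\alpha_0n}. \tag{11}
$$

We also have $\|B_i'\|_F^2-\|B_{i-1}\|_F^2\le2\sqrt d\,\|B_i'\|_F/n$. Summing the first inequality in (10) therefore gives $\mathbb E\sum_{i\le n}\|v_i\|^2\le C/N$.

For $i>n$, we have $\|B_i^z\|_F^2\le\|B_{i-1}^z\|_F^2-\|v_i\|^2$. Consequently,

$$
\sum_{i>n}\|v_i\|^2\le\|B_n\|_F^2,\qquad \mathbb E\|B_N^z\|_F^2\le(1-\rho)^{N-n}\,\mathbb E\|B_n\|_F^2. \tag{12}
$$

The last term of (9) is a martingale sum, so its second moment is at most $C/(NT)$. By Jensen's inequality, the middle term has second moment at most $C(1-\rho)^{(1-\varepsilon)N}$.

### C.3 Bounding the Probability of Failure

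By (12) and Cauchy–Schwarz, $\|B_N^u\|_F\le(1+\sqrt N)\|B_n\|_F$. Thus $\|\bar B_N^u\|>1/2$ implies

$$
\frac1T\sum_t\|B_{t,n}\|_F^2>\frac1{16N}. \tag{13}
$$

For $i\le n$, let $d_i=\|B_i\|_F^2-\mathbb E[\|B_i\|_F^2\mid\text{past}]$. By (11), $\mathbb Ed_i^2\le C/N^4$. By (10) and Young's inequality,

$$
\|B_i\|_F^2\le(1-\alpha_0/4)\|B_{i-1}\|_F^2+C/N^2+d_i.
$$

Iterating gives

$$
\|B_n\|_F^2\le C/N^2+\sum_{i\le n}(1-\alpha_0/4)^{n-i}d_i.
$$

Across all tasks, the $d_{t,i}$ are martingale differences in the joint filtration. The task average of the last sum therefore has variance at most $C/(N^4T)$. For large $N$, Chebyshev's inequality bounds the probability of (13) by $C/(N^2T)$.

If the estimator returns $0$, its squared error is at most $1$. Otherwise $\|(I-\bar B_N^u)^{-1}\|\le2$, and (9) together with §C.2 bounds its error. This proves Theorem 4. ∎
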